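\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\exc}{exc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Monotone Interpolation between\\ Optimal Transport and Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With the distance as cost function, the Sinkhorn divergences $S_\varepsilon$ connect the Wasserstein-1 distance at $\varepsilon=0$ with the discrepancy of the negative distance kernel at $\varepsilon=\infty$.
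Neumayer and Steidl observed in a one-dimensional experiment that $S_\varepsilon$ decreases along the way, although each of its three terms is an increasing function of $\varepsilon$, and left this as an open problem.
We determine the geodesic spaces in which the observation is true: on a compact geodesic space, $\varepsilon\mapsto S_\varepsilon(\mu,\nu)$ is non-increasing for all probability measures $\mu,\nu$ if and only if the space is a real tree.
In particular, monotonicity holds for arbitrary measures on an interval, whereas in the plane $S_\varepsilon$ can grow by any prescribed factor.
The positive part is a new inequality between the mutual informations of three regularized transport plans.
We prove it by means of an exact formula for the mutual information on a tree and an explicit calibration.
\end{abstract}

\section{Introduction}

Wasserstein distances and kernel discrepancies are two standard objectives for approximating one probability measure by another.
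Entropic regularization of optimal transport (OT) \cite{C13} places them at the ends of a single family \cite{FSV19,GPC18,RGC17}, the Sinkhorn divergences
\[
S_\varepsilon(\mu,\nu)=\OT_\varepsilon(\mu,\nu)-\tfrac12\OT_\varepsilon(\mu,\mu)-\tfrac12\OT_\varepsilon(\nu,\nu).
\]
If the cost is the metric $d$, then $S_\varepsilon$ tends to $W_1$ as $\varepsilon\to0$, and to half the squared discrepancy of the kernel $-d$ as $\varepsilon\to\infty$.
Neumayer and Steidl \cite{NS20} studied both limits for general measures on compact spaces, with a view to dithering.
In their experiment on $[0,1]$, the value $S_\varepsilon(\mu,\nu)$ decreased over the whole range of $\varepsilon$.
They list this behavior of the cost $\|x-y\|$ among their open problems \cite[Secs.~7 and 8]{NS20}.
At stake is whether the family is an ordered scale, in which less regularization always gives a more demanding criterion.

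Earlier work, as far as we know it, concerns either a fixed $\varepsilon$ or one of the two limits.
For fixed $\varepsilon$, Feydy et al.\ \cite{FSV19} proved positivity and convexity in each argument, and Lavenant et al.\ \cite{LLM24} studied the Hessian on the diagonal.
Expansions at $\varepsilon=0$ for the quadratic cost can be found in \cite{CRL20,CT21}.
For the distance cost, the limit $\varepsilon\to0$ is analyzed on the line in \cite{DL18,L25} and in higher dimensions in \cite{NZ26}.
None of these results decides the question.

In this paper, we show that for a compact geodesic space $(\X,d)$ with cost $d$,
\[
\varepsilon\mapsto S_\varepsilon(\mu,\nu)\ \text{is non-increasing for all }\mu,\nu
\quad\Longleftrightarrow\quad
\X\ \text{is a real tree}.
\]
The main work is the implication from right to left, Theorem~\ref{thm:tree}, which seems to be new already for an interval.
It amounts to the inequality
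\begin{equation}\label{eq:main}
2I_\varepsilon(\mu,\nu)\le I_\varepsilon(\mu,\mu)+I_\varepsilon(\nu,\nu),
\end{equation}
where $I_\varepsilon$ is the mutual information of the regularized plan.
The decrease is strict, unless the measures coincide or are both Dirac measures.
The converse, Theorem~\ref{thm:converse}, provides counterexamples with six atoms in every other compact geodesic space.
For convex bodies in $\R^n$, the answer is therefore positive exactly if $n=1$.
A monotone interpolation ending at the Euclidean discrepancy is nevertheless available in every dimension by slicing, see Corollary~\ref{cor:appl}.

Several of our tools are borrowed.
The factorization of $e^{-|x-y|/\varepsilon}$ along the line underlies the fast Sinkhorn algorithm in \cite{LCW22}, and the description of transport on trees by cuts is that of \cite{EM12}.
Adding a total derivative to make an integrand non-negative is classical in the calculus of variations, and the singular part of our calibration is modeled on the ground state proof of Hardy's inequality.
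The geometric step in the converse is a scale invariant relative of Papasoglu's thin bigon criterion \cite{P95}.
Metric differentials were used to recognize trees by Wenger \cite{W08}.

The paper is organized as follows.
Section~\ref{sec:prelim} fixes the notation.
In Section~\ref{sec:ot}, we write the mutual information on a tree as an integral over the edges and compare the three transport problems.
Monotonicity is proved in Section~\ref{sec:mono}, and the counterexamples are constructed in Section~\ref{sec:beyond}.
Section~\ref{sec:concl} contains conclusions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Regularized optimal transport}
Let $(\X,d)$ be a compact metric space and $\mathcal P(\X)$ its set of Borel probability measures.
For $\mu,\nu\in\mathcal P(\X)$ and $\varepsilon>0$, set
\[
\OT_\varepsilon(\mu,\nu)\coloneqq\min_{\pi\in\Pi(\mu,\nu)}\Bigl\{\int_{\X^2}d\dx\pi+\varepsilon\KL(\pi,\mu\otimes\nu)\Bigr\},
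\]
where $\Pi(\mu,\nu)$ is the set of couplings and $\KL$ the Kullback--Leibler divergence.
We use the following facts from \cite[Sec.~5]{NS20}.
The function $\OT_\varepsilon$ is weakly continuous.
With $k_\varepsilon\coloneqq e^{-d/\varepsilon}$, the unique minimizer is
\begin{equation}\label{eq:plan}
\hat\pi_\varepsilon=\frac{k_\varepsilon(x,y)}{u(x)v(y)}\,\mu\otimes\nu,
\qquad
u=\int_\X\frac{k_\varepsilon(\cdot,y)}{v(y)}\dx\nu(y),
\qquad
v=\int_\X\frac{k_\varepsilon(\cdot,x)}{u(x)}\dx\mu(x).
\end{equation}
Here, $u$ and $v$ are positive functions on all of $\X$, and the optimal potentials $-\varepsilon\log u$ and $-\varepsilon\log v$ are $1$-Lipschitz.
The last two equations determine $(u,v)$ up to the change $(Cu,v/C)$.
For $\mu=\nu$, there is hence exactly one solution with $u=v$.
We call it the \emph{symmetric solution} for $\mu$.
The \emph{mutual information} of the plan is
\[
I_\varepsilon(\mu,\nu)\coloneqq\KL(\hat\pi_\varepsilon,\mu\otimes\nu).
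\]

\begin{lemma}\label{lem:analytic}
The function $\varepsilon\mapsto\OT_\varepsilon(\mu,\nu)$ is real analytic on $(0,\infty)$ with derivative $I_\varepsilon(\mu,\nu)$.
\end{lemma}

\begin{proof}
Modulo constants, the first potential is the fixed point of one full Sinkhorn step on $C(\X)/\R$.
This map is real analytic jointly in $\varepsilon$ and the potential, and it is a strict contraction by \cite[Lem.~5.6]{NS20}.
By the analytic implicit function theorem, the potentials are analytic in $\varepsilon$, and so is the sum $\OT_\varepsilon$ of their integrals.
The affine function $\varepsilon'\mapsto\int d\dx\hat\pi_\varepsilon+\varepsilon'I_\varepsilon$ lies above $\OT_{\varepsilon'}$ and touches it at $\varepsilon$, which identifies the derivative.
\end{proof}

By \cite[Prop.~5.3]{NS20}, the limits of $S_\varepsilon$ for $\varepsilon\to0$ and $\varepsilon\to\infty$ are
\[
S_0(\mu,\nu)=W_1(\mu,\nu),\qquad
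S_\infty(\mu,\nu)=-\tfrac12\int_{\X^2}d\dx\bigl((\mu-\nu)\otimes(\mu-\nu)\bigr).
\]
On trees and in Euclidean spaces, $S_\infty=\frac12\mathscr D_K^2$ with the discrepancy $\mathscr D_K$ of the conditionally positive definite kernel $K=-d$.

\paragraph{Trees}
A metric space is \emph{geodesic} if any two points are joined by an isometric copy of an interval.
It is a \emph{real tree} if these geodesics $[x,y]$ are unique and the three sides of every geodesic triangle have a point in common, see \cite{J23} for equivalent definitions.
Finitely many points of a real tree span an ordinary finite tree with edge lengths.
A compact real tree carries a $\sigma$-finite length measure, denoted by $\mathrm dt$, which gives $[x,y]$ the mass $d(x,y)$.
For a root $x_0$ and $\X_t\coloneqq\{x:t\in[x_0,x]\}$, we thus have
\begin{equation}\label{eq:cut}
d(x,y)=\int\bigl|1_{\X_t}(x)-1_{\X_t}(y)\bigr|\dx t.
\end{equation}

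For a real number $z$, we write $z^+\coloneqq\max(z,0)$ and $z^-\coloneqq\max(-z,0)$.
Signs in subscripts will always refer to the two sides of a point in a tree.

\section{Regularized optimal transport on trees}\label{sec:ot}

Let $\mu\ne\nu$ be finitely supported probability measures on a real tree, and let $T$ be the finite tree spanned by their atoms.
Its vertices are the atoms and the branch points.
After rescaling the metric, we may assume $\varepsilon=2$, and we drop $\varepsilon$ from the notation.
This setting is kept until Theorem~\ref{thm:tree}.

\paragraph{One transport problem}
An interior point $t$ of an oriented edge separates $T$ into the part $T_-$ behind it and the part $T_+$ in front of it.
Splitting the integrals in \eqref{eq:plan} accordingly gives $u=u_-+u_+$ and $v=v_-+v_+$ at $t$.
A prime denotes the derivative along the edge with respect to arc length, so that $u_\pm'=\pm u_\pm/2$ and $v_\pm'=\pm v_\pm/2$.
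Since $k(x,y)=k(x,t)k(t,y)$ for points on opposite sides, the mass crossing $t$ is
\[
H\coloneqq\hat\pi(T_-\times T_+)+\hat\pi(T_+\times T_-)=v_-u_++v_+u_-.
\]
It is constant on every edge.
Let $r\coloneqq uv$ and
\begin{equation}\label{eq:A}
A_\pm\coloneqq\hat\pi(T_\pm\times T_\pm)-u_\pm v_\pm=\mu(T_\pm)-uv_\pm=\nu(T_\pm)-vu_\pm .
\end{equation}
Then
\begin{equation}\label{eq:Aode}
A_-+A_+=1-r,\qquad A_-'=u_-v_-,\qquad A_+'=-u_+v_+ .
\end{equation}

Consider a vertex $x$ and orient all adjacent edges away from it.
The limits of $v_+$ at $x$ add up to $v(x)-\mu(\{x\})/u(x)$.
By \eqref{eq:A}, the limits of $A_+$ therefore add up to $1-r(x)$, whether or not $x$ is an atom.
Together with \eqref{eq:Aode}, this gives the following \emph{vertex rule}: if one edge is oriented towards $x$ and all others away from it, then the limit of $A_+$ on the incoming edge is the sum of its limits on the outgoing ones.
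At a leaf, this sum is empty.

\begin{proposition}\label{prop:info}
Orient all edges away from a vertex $x_0$. Then
\begin{equation}\label{eq:info}
I(\mu,\nu)=r(x_0)-1-\log r(x_0)-\int_TA_+\,(\log r)'\dx t .
\end{equation}
\end{proposition}

\begin{proof}
If $\chi$ is continuous on $T$ and continuously differentiable on each closed edge, the vertex rule yields
\begin{equation}\label{eq:ibp}
\int_T(A_+\chi)'\dx t=-\bigl(1-r(x_0)\bigr)\chi(x_0).
\end{equation}
In particular, $\int_Tu_+v_+\dx t=1-r(x_0)$.
Next, $\int\log u\dx\mu=\log u(x_0)+\int_T(\log u)'\mu(T_+)\dx t$, and similarly for $v$ and $\nu$.
Inserting \eqref{eq:A}, we get
\[
\int\log u\dx\mu+\int\log v\dx\nu=\log r(x_0)+\int_T\bigl(A_+(\log r)'+u'v_++v'u_+\bigr)\dx t,
\]
where $u'v_++v'u_+=u_+v_+-H/2$.
By \eqref{eq:plan} and \eqref{eq:cut}, the left-hand side equals $-I(\mu,\nu)-\frac12\int_TH\dx t$.
\end{proof}

\paragraph{Three transport problems}
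Let $p$ and $q$ be the symmetric solutions for $\mu$ and $\nu$.
We set $r_1\coloneqq p^2$, $r_2\coloneqq q^2$, and write $A^1_\pm$, $A^2_\pm$ for the quantities \eqref{eq:A} of the pairs $(\mu,\mu)$, $(\nu,\nu)$.
On an oriented edge, the fractions
\[
a\coloneqq\frac{p_-}{p},\qquad b\coloneqq\frac{q_-}{q},\qquad f\coloneqq\frac{v_-}{v},\qquad g\coloneqq\frac{u_-}{u}
\]
lie in $[0,1]$.
A bar denotes the complement, as in $\bar a=1-a$, and we abbreviate
\[
Y\coloneqq a-g,\qquad Z\coloneqq f-b,\qquad J\coloneqq f-g.
\]
The three problems are compared through $\xi_\pm\coloneqq A^1_\pm-A_\pm$ and $\zeta_\pm\coloneqq A^2_\pm-A_\pm$.
By \eqref{eq:A},
\begin{equation}\label{eq:xi}
\xi_-=rf-r_1a,\qquad\xi_+=r\bar f-r_1\bar a,\qquad\zeta_-=rg-r_2b,\qquad\zeta_+=r\bar g-r_2\bar b .
\end{equation}
In particular, $\xi_-+\xi_+=r-r_1$ and $\zeta_-+\zeta_+=r-r_2$.
From \eqref{eq:Aode} we obtain $r'=r(1-f-g)$ and
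\begin{equation}\label{eq:ode}
\begin{aligned}
\xi_-'&=r_1a^2-rfg=-g\xi_-+r_1aY,&\qquad \xi_+'&=r\bar f\bar g-r_1\bar a^2=\bar g\xi_++r_1\bar aY,\\
\zeta_-'&=r_2b^2-rfg=-f\zeta_--r_2bZ,& \zeta_+'&=r\bar f\bar g-r_2\bar b^2=\bar f\zeta_+-r_2\bar bZ.
\end{aligned}
\end{equation}
Two symmetries will be used.
\emph{Reversing} the edge interchanges the subscripts $\pm$, replaces the four fractions by their complements, and changes the signs of $Y$, $Z$, $J$ and of the derivative.
\emph{Swapping} $\mu$ and $\nu$ interchanges $(r_1,a,f,\xi_\pm,Y)$ with $(r_2,b,g,\zeta_\pm,-Z)$.

For $i=1,2$, define
\[
r_i^\tau\coloneqq(1-\tau)r+\tau r_i,\qquad
w_i\coloneqq\int_0^1\frac{\tau r_i}{r_i^\tau}\dx\tau\in(0,1),
\]
and
\begin{align*}
L_1&\coloneqq(1-w_1)(\xi_+fg+\xi_-\bar f\bar g)+w_1(\xi_+a^2+\xi_-\bar a^2),\\
L_2&\coloneqq(1-w_2)(\zeta_+fg+\zeta_-\bar f\bar g)+w_2(\zeta_+b^2+\zeta_-\bar b^2).
\end{align*}
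These functions do not depend on the orientation.
Since $w_i$ increases with $r_i/r$, we have
\begin{equation}\label{eq:w}
w_i\le\tfrac12\quad\text{if }r_i\le r,\qquad w_i\le2-2\log2<\tfrac23\quad\text{if }r_i\le2r .
\end{equation}

\begin{lemma}\label{lem:L}
\begin{itemize}
\item[i)] It holds $I(\mu,\mu)+I(\nu,\nu)-2I(\mu,\nu)=\int_T(L_1+L_2)\dx t$.
\item[ii)] On every edge,
\begin{align*}
L_1&\ge\xi_+fg+\xi_-\bar f\bar g+w_1\tfrac{r_1}{r}Y(a\xi_+-\bar a\xi_-),\\
L_2&\ge\zeta_+fg+\zeta_-\bar f\bar g-w_2\tfrac{r_2}{r}Z(b\zeta_+-\bar b\zeta_-).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
i) Let $\mathcal I(\tau)$ be the right-hand side of \eqref{eq:info} with $r_1^\tau$ and $A^\tau_\pm\coloneqq A_\pm+\tau\xi_\pm$ in place of $r$ and $A_\pm$.
By linearity, \eqref{eq:ibp} remains valid for these functions.
With $\chi=(\xi_-+\xi_+)/r_1^\tau$, it gives
\begin{align*}
\frac{\mathrm d\mathcal I}{\mathrm d\tau}
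&=\bigl(1-r_1^\tau(x_0)\bigr)\chi(x_0)+\int_T\bigl(A_+^\tau\chi'-\xi_+(\log r_1^\tau)'\bigr)\dx t\\
&=\int_T\frac{\xi_+(A_-^\tau)'-\xi_-(A_+^\tau)'}{r_1^\tau}\dx t .
\end{align*}
Here, $(A_-^\tau)'=(1-\tau)rfg+\tau r_1a^2$ and $-(A_+^\tau)'=(1-\tau)r\bar f\bar g+\tau r_1\bar a^2$.
Integration in $\tau$ shows $I(\mu,\mu)-I(\mu,\nu)=\int_TL_1\dx t$.
Swapping gives the second half.

ii) We have $a^2-fg=fY-a(f-a)$ and $\bar a^2-\bar f\bar g=-\bar fY+\bar a(f-a)$.
Further, \eqref{eq:xi} implies $\bar a\xi_--a\xi_+=r(f-a)$ and $\bar f\xi_--f\xi_+=r_1(f-a)$.
Hence,
\[
\xi_+(a^2-fg)+\xi_-(\bar a^2-\bar f\bar g)=r(f-a)^2+\tfrac{r_1}{r}Y(a\xi_+-\bar a\xi_-).
\]
This proves the first estimate, and the second one follows by swapping.
\end{proof}

The differences $\xi_\pm$ and $\zeta_\pm$ can be negative.
However, we show next that the sums
\[
s_\pm\coloneqq\xi_\pm+\zeta_\pm,\qquad s\coloneqq s_-+s_+=2r-r_1-r_2
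\]
cannot.
They are governed by the debiased crossing mass
\[
G\coloneqq H-p_-p_+-q_-q_+=r(f\bar g+\bar fg)-r_1a\bar a-r_2b\bar b,
\]
which is constant on every edge.

\begin{lemma}\label{lem:pos}
\begin{itemize}
\item[i)] It holds $G>0$ on every edge, and $s_\pm(t)=\int_{T_\pm}e^{-d(t,x)}G(x)\dx x>0$.
\item[ii)] The function $Q\coloneqq G-s_-s_+/s$ satisfies
\begin{equation}\label{eq:Q}
Q\ge r_1Y^2,\qquad Q\ge r_2Z^2,\qquad Q\ge\tfrac12rJ^2,\qquad
\Bigl(\frac{s_+}{s_-}\Bigr)'=\frac{s_+}{s_-}-\frac{sQ}{s_-^2}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
i) By \eqref{eq:xi} and \eqref{eq:ode}, we have $s_-'=G-s_-$ and $s_+'=s_+-G$.
The integral representation follows from the vertex rule by induction from the leaves.
Expanding the squares and using $r_1a+r_2b+s_-=r(f+g)$, we find
\begin{equation}\label{eq:G}
G=r_1(\theta-a)^2+r_2(\theta-b)^2+s_+\theta^2+s_-\bar\theta^2\qquad\text{for }\theta\in\{f,g\}.
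\end{equation}

Now we compare $G$ with $H$.
The functions $n_-\coloneqq r(f+g)$ and $n_+\coloneqq r(\bar f+\bar g)$ satisfy $H=n_+f^2+n_-\bar f^2$.
Moreover, $n_\pm=(\mu+\nu)(T_\pm)-2A_\pm$, so that $n_-'=H-n_-$ and $n_+'=n_+-H$.
The vertex rule gives
\[
n_\pm(t)=\int_{T_\pm}e^{-d(t,x)}H(x)\dx x+\int_{T_\pm}e^{-d(t,x)}\dx(\mu+\nu)(x).
\]
The last integral is positive because every leaf is an atom.
In particular, $n_\pm>0$ and $H>0$.
Suppose that $\lambda\coloneqq\min G/H$ is negative.
Then $s_\pm>\lambda n_\pm$, and \eqref{eq:G} yields $G>\lambda H$ on every edge, which is absurd.
Thus, $G\ge0$ and $s_\pm\ge0$.

If $G=0$ on some edge, then $a=b=f=g$ there by \eqref{eq:G}.
This common value lies in $(0,1)$ since $n_\pm>0$.
Hence $s_\pm=0$ on that edge, and so $G=0$ on all of $T$.
It follows that $\mu(T_-)-\nu(T_-)=r(f-g)=0$ on every edge, contrary to $\mu\ne\nu$.

ii) By \eqref{eq:G}, we have $Q=r_1(\theta-a)^2+r_2(\theta-b)^2+s(\theta-s_-/s)^2$ for $\theta\in\{f,g\}$.
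This gives the first two bounds.
Adding the two representations gives $2Q\ge\frac12(r_1+r_2+s)J^2=rJ^2$.
The last identity follows from the equations for $s_\pm'$.
\end{proof}

\begin{remark}\upshape\textbf{(Transport cost versus mutual information)}
The integral $\int_TG\dx t$ is the debiased transport cost, that is, half the loss considered in \cite{GPC18}.
By Lemma~\ref{lem:analytic}, its sign only shows that $S_\varepsilon/\varepsilon$ decreases.
Inequality \eqref{eq:main} is the stronger statement $S_\varepsilon\le\int_TG\dx t$.
It is an equality for every pair of Dirac measures, so no constant may be lost in its proof.
\end{remark}

\section{Sinkhorn divergence on trees}\label{sec:mono}

We prove $\int_T(L_1+L_2)\dx t\ge0$ by calibration.
That is, we construct a function $\Phi$ such that $L_1+L_2+\Phi'\ge0$ on every edge, and such that the boundary terms of $\Phi$ have the right sign at every vertex.

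\paragraph{The calibration}
For $\bx=(\xi,\zeta)\in\R^2$ with $s(\bx)\coloneqq\xi+\zeta>0$, at most one coordinate is negative.
We set
\[
y(\bx)\coloneqq\xi^-+\zeta^-,\qquad h(\bx)\coloneqq y(\bx)+\frac{y(\bx)^2}{s(\bx)} .
\]
For $i=1,2$, let $\gamma_i\coloneqq(r_i-r)^+$ and $\ell_i\coloneqq\int_0^1\log r_i^\tau\dx\tau$.
We define two continuous functions of $y\in\R$, which vanish for $y\le\gamma_i$ and are given for $y\ge\gamma_i$ by
\begin{equation}\label{eq:Theta}
\Theta_i(y)\coloneqq(r+y)\log(r+y)-r\log r-y(1+\ell_i),\qquad
\Theta_i^0(y)\coloneqq\frac{y(y+r-r_i)}{2r}.
\end{equation}
Indeed, both expressions vanish at $y=0$ and at $y=r_i-r$.
Put
\[
D(\xi,\zeta)\coloneqq(\Theta_1-\Theta_1^0)(-\xi)+(\Theta_2-\Theta_2^0)(-\zeta).
\]
On an oriented edge, we write $\bx_\pm\coloneqq(\xi_\pm,\zeta_\pm)$, $y_\pm\coloneqq y(\bx_\pm)$, $\omega_\pm\coloneqq y_\pm/s_\pm$, and define
\begin{equation}\label{eq:Phi}
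\Phi\coloneqq\frac{s_-h(\bx_+)-s_+h(\bx_-)}{2r}+D(\bx_+)-D(\bx_-).
\end{equation}
This function is continuous on the open edge, changes sign under reversing, and is invariant under swapping.

The prime remains the total derivative along the edge, so it also acts on $r$ and $r_i$ inside $\Theta_i$.
Multiplying $r,r_1,r_2$ by a common positive constant multiplies $\bx_\pm$, $Q$, $L_i$ and $\Phi$ by that constant.
In pointwise estimates, we may therefore assume $r=1$ at the point under consideration.

\begin{lemma}\label{lem:aux}
Assume $\zeta_-<0\le\zeta_+$ near a point at which $r=1$.
Write $y=y_-$, $\omega=\omega_-$ and
\[
B\coloneqq\frac{r_2b^2}{1+y},\qquad\sigma\coloneqq r_2bZ-\tfrac12yJ.
\]
Then the following holds at this point.
\begin{itemize}
\item[i)] $L_2-\Theta_2(y)'\ge\zeta_+B-y\bar f\bar g$.
\item[ii)] $-\bigl(s_+y^2/(rs_-)\bigr)'=s\omega^2Q-2s_+\omega\sigma$.
\item[iii)] $J\ge Z$, and $\sigma\le0$ if $Z\le0$. Moreover, $\sigma\le\sqrt{BQ}$ and $fg-B\le\sqrt{BQ}$. In particular, $\omega^2Q-2\omega\sigma\ge-B$.
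\end{itemize}
\end{lemma}

\begin{proof}
i) Since $y+r-r_2=\zeta_+\ge0$, formula \eqref{eq:Theta} applies.
Abbreviate $\alpha=rfg$, $\beta=r\bar f\bar g$, $\alpha_2=r_2b^2$ and $\beta_2=r_2\bar b^2$.
Then $r'=\beta-\alpha$, $r_2'=\beta_2-\alpha_2$ and $y'=\alpha-\alpha_2$.
The partial derivatives of $\ell_2$ with respect to $r$ and $r_2$ are $M=(1-w_2)/r$ and $N=w_2/r_2$.
Integration by parts in $\tau$ gives $(r-r_2)M=\log r-\ell_2$ and $(r-r_2)N=\ell_2-\log r_2$.
Now,
\begin{align*}
L_2&=M(\zeta_+\alpha-y\beta)+N(\zeta_+\alpha_2-y\beta_2),\\
\Theta_2(y)'&=(\beta-\alpha_2)\log(r+y)-(\beta-\alpha)\log r-(\alpha-\alpha_2)\ell_2\\
&\qquad-yM(\beta-\alpha)-yN(\beta_2-\alpha_2).
\end{align*}
Subtracting and using $\zeta_+-y=r-r_2$, we arrive at
\[
L_2-\Theta_2(y)'=\alpha_2\log\frac{r+y}{r_2}-\beta\log\frac{r+y}{r}.
\]
It remains to apply $1-1/x\le\log x\le x-1$.

ii) By \eqref{eq:ode}, we have $y'=-fy+r_2bZ$ and hence $(y^2/r)'=-y^2+2y\sigma$.
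The claim follows with the last identity in \eqref{eq:Q}.

iii) By \eqref{eq:xi}, it holds $r_2b=g+y\in[y,1+y]$ and $J-Z=b-g=b\zeta_++\bar by\ge\bar by\ge0$.
If $Z\le0$, then $\sigma\le(r_2b-y/2)Z\le0$.
If $Z>0$, then $Z\le\bar b$ gives $J\ge(1+y)Z\ge r_2bZ$, and therefore
\[
\sigma\le r_2bZ\Bigl(1-\frac y2\Bigr)\le\frac{r_2bZ}{\sqrt{1+y}}\le\sqrt{BQ}.
\]
Finally, $g\le r_2b/(1+y)$ implies $fg-B\le r_2bZ/(1+y)\le\sqrt{BQ}$.
\end{proof}

\begin{proposition}\label{prop:edge}
Apart from finitely many points of each edge, $\Phi$ is continuously differentiable and
\[
E\coloneqq L_1+L_2+\Phi'\ge0.
\]
\end{proposition}

\begin{proof}
The functions $\xi_\pm,\zeta_\pm$ are real analytic on the closed edge.
After removing finitely many points, we are left with intervals on which each of them is either negative throughout or non-negative throughout.
Since $s_\pm>0$ and $E$ is invariant under reversing and swapping, four cases have to be considered.
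We assume $r=1$ at the given point.

\emph{Case 1: None of the four functions is negative.}
Then $\Phi=0$, and $L_1,L_2\ge0$ by definition.

\emph{Case 2: $\zeta_-<0$ and $\xi_+<0$.}
Here, $\xi_-=s_-+y_-$ and $\zeta_+=s_++y_+$, and \eqref{eq:Phi} reduces to
\[
\Phi=\Theta_1(y_+)-\Theta_2(y_-)+\frac{s_-y_+^2}{2rs_+}-\frac{s_+y_-^2}{2rs_-}.
\]
We apply Lemma~\ref{lem:aux} once as stated, and once after both reversing and swapping, which turns $B$ into $\tilde B\coloneqq r_1\bar a^2/(1+y_+)$ and $fg$ into $\bar f\bar g$.
This gives
\begin{align*}
E&\ge\zeta_+B-y_-\bar f\bar g+\xi_-\tilde B-y_+fg+\tfrac12\bigl(s_-\omega_-^2Q-s_+B\bigr)+\tfrac12\bigl(s_+\omega_+^2Q-s_-\tilde B\bigr)\\
&=\tfrac12s_+\bigl(B+\omega_+^2Q-2\omega_+(fg-B)\bigr)+\tfrac12s_-\bigl(\tilde B+\omega_-^2Q-2\omega_-(\bar f\bar g-\tilde B)\bigr).
\end{align*}
Both brackets are non-negative by Lemma~\ref{lem:aux}~iii).

\emph{Case 3: Only $\zeta_-$ is negative.}
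In the notation of Lemma~\ref{lem:aux}, we have $y=\omega s_-$, $\xi_-=(1+\omega)s_-$ and
\[
\Phi=-\Theta_2(y)-\frac{\xi_+y}{2r}-\frac{s_+y^2}{2rs_-}.
\]
By \eqref{eq:ode}, it holds $(\xi_+y/r)'=yr_1\bar aY+\xi_+r_2bZ$.
Lemmas~\ref{lem:L}~ii) and \ref{lem:aux} yield
\[
2E\ge s_-C_1+\xi_+C_2+\zeta_+C_3
\]
with
\begin{align*}
C_1&=2\bar f\bar g-\bigl(2w_1(1+\omega)+\omega\bigr)r_1\bar aY+\omega^2Q,\\
C_2&=2fg+2w_1r_1aY-r_2bZ+\omega^2Q-2\omega\sigma,\\
C_3&=2B+\omega^2Q-2\omega\sigma\ge0 .
\end{align*}
Since $\xi_\pm\ge0$, we have $r_1\le1$ and $2w_1\le1$.

First, we show $C_1\ge2\xi_+\bar g$.
As $\bar f=\xi_++r_1\bar a$, this is clear for $Y\le0$.
For $Y>0$, we use $\bar g=\bar a+Y$ and \eqref{eq:Q} to get
\[
C_1-2\xi_+\bar g\ge r_1\bigl(2\bar a(\bar a+Y)-(1+2\omega)\bar aY+\omega^2Y^2\bigr)\ge r_1(\bar a-\omega Y)^2 .
\]
Next, $Y\ge-g$ gives $2fg+2w_1r_1aY\ge2fg-r_1ag=fg+\xi_-g$.
If $Z\le0$, then $\sigma\le0$, so $C_2\ge0$ and we are done.
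If $Z>0$, then $0<J\le1$.
With $fg-r_2bZ=r_2b^2-fy$ and $Q\ge r_2Z^2$, we obtain
\[
C_2\ge r_2(b-\omega Z)^2+s_-\bigl(g+(\omega^2-\omega)J\bigr)\ge s_-\bigl(g-\tfrac14\bigr).
\]
Consequently, $2E\ge s_-\xi_+(2\bar g+g-\frac14)\ge0$.

\emph{Case 4: $\zeta_-<0$ and $\zeta_+<0$.}
Now $r_1<1<r_2<2$, hence $s<1$, $w_1\le\frac12$ and $w_2\le\frac23$ by \eqref{eq:w}.
We have $\xi_\pm=(1+\omega_\pm)s_\pm$ and $h(\bx_\pm)=\xi_\pm y_\pm/s_\pm$.
Further, $D(\bx_\pm)=0$ because $y_\pm\le y_-+y_+=\gamma_2$.
By \eqref{eq:ode},
\[
(\xi_-y_-/r)'=-\xi_-y_-+y_-r_1aY+\xi_-r_2bZ,
\]
so that \eqref{eq:Q} gives
\[
-\bigl(s_+h(\bx_-)/r\bigr)'=s\,\omega_-(1+\omega_-)Q-s_+\bigl(\omega_-r_1aY+(1+\omega_-)r_2bZ\bigr).
\]
The other term of $\Phi$ is obtained by reversing.
Let
\[
\Omega\coloneqq\omega_-(1+\omega_-)+\omega_+(1+\omega_+),\qquad
c_1\coloneqq2w_1(1+\omega_+)-\omega_-,\qquad
c_2\coloneqq2w_2\omega_+-\omega_- .
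\]
Together with Lemma~\ref{lem:L}~ii), we get $2E\ge s_+C_++s_-C_-$, where
\begin{align*}
C_+&=2fg+c_1r_1aY+(c_2-1)r_2bZ+\Omega Q\\
&=r_1a(g+c_1Y)+r_2b(b+c_2Z)+\Omega Q+s_-(g-\omega_-J),
\end{align*}
and $C_-$ arises from $C_+$ by reversing.
In the second line, we used $2fg=(r_1a+\xi_-)g+f(r_2b+\zeta_-)$.
From $-\omega_-\le c_1\le1+\omega_+$ and $-\omega_-\le c_2\le\frac43\omega_+$, we infer
\begin{align*}
a(g+c_1Y)&\ge a(a+\omega_+Y)\ge-\tfrac14\omega_+^2Y^2&&\text{if }Y\le0,\\
a(g+c_1Y)&\ge(g+Y)(g-\omega_-Y)\ge-\bigl(\omega_-+\tfrac14\omega_-^2\bigr)Y^2&&\text{if }Y>0,\\
b(b+c_2Z)&\ge-\tfrac14c_2^2Z^2\ge-\bigl(\tfrac14\omega_-^2+\tfrac49\omega_+^2\bigr)Z^2 .
\end{align*}
By \eqref{eq:Q}, these terms are absorbed by $\Omega Q$, and at least $\frac14(\omega_-^2+\omega_+^2)Q$ is left over.
With $x\coloneqq(\omega_--\omega_+)J$ and $Q\ge J^2/2$, this means
\[
C_+\ge\tfrac18x^2+s_-(g-\omega_-J),\qquad C_-\ge\tfrac18x^2+s_+(\bar g+\omega_+J).
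\]
Since $s\ge s^2\ge4s_-s_+$, we conclude $2E\ge s_-s_+(\frac12x^2-x+1)>0$.
\end{proof}

We turn to the boundary terms.
For an interval, only the first paragraph of the following proof is needed.

\begin{proposition}\label{prop:vertex}
Orient all edges at a vertex away from it.
Then the limits of $\Phi$ at this vertex exist and have a non-negative sum.
\end{proposition}

\begin{proof}
At distance $t$ from a leaf, the vertex rule gives $\bx_-=O(t)$, whereas $s_-=(1-e^{-t})G$ with $G>0$.
Thus $h(\bx_-)\to0$.
Moreover, $s_+$ has a positive limit and $\bx_+\to\bx_*\coloneqq(r-r_1,r-r_2)$.
Since $D(0)=D(\bx_*)=0$, we get $\Phi\to0$.
At any other vertex, the limits $\bx_1,\dots,\bx_N$ of $\bx_+$ along the $N\ge2$ edges add up to $\bx_*$, and $s_j\coloneqq s(\bx_j)>0$ by Lemma~\ref{lem:pos}.
The limits of $\Phi$ are $\Psi(\bx_j)$, where $\Psi(\bx)$ denotes \eqref{eq:Phi} with $\bx_+=\bx$ and $\bx_-=\bx_*-\bx$, and with $r,r_1,r_2$ evaluated at the vertex.
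As $\Psi(\bx_*-\bx)=-\Psi(\bx)$, the sum vanishes for $N=2$.

It suffices to prove $\sum_j\Psi(\bx_j)\ge0$ for any three vectors with sum $\bx_*$ and $s_j>0$.
Indeed, this says $\Psi(\bx_1)+\Psi(\bx_2)\ge\Psi(\bx_1+\bx_2)$, which allows us to reduce $N$ step by step.
In what follows, $\{j,l,n\}=\{1,2,3\}$.
With $\delta_{jl}\coloneqq h(\bx_j)+h(\bx_l)-h(\bx_j+\bx_l)$, we have
\begin{equation}\label{eq:vertex}
2r\sum_j\Psi(\bx_j)=\sum_ns_n\delta_{jl}+2r\sum_j\bigl(D(\bx_j)-D(\bx_l+\bx_n)\bigr).
\end{equation}
Let $y_j\coloneqq y(\bx_j)$ and
\[
m_{jl}\coloneqq\min(\xi_j^-,\xi_l^+)+\min(\zeta_j^-,\zeta_l^+)\in[0,y_j].
\]
We show that the first term on the right of \eqref{eq:vertex} is at least $2\sum_jm_{jl}m_{jn}$, and that the second one is at least $-2\sum_jm_{jl}m_{jn}$.

\emph{First term.}
It holds $y(\bx_j+\bx_l)=(y_j-m_{jl})+(y_l-m_{lj})$.
The Cauchy--Schwarz inequality and $y_j^2-(y_j-m_{jl})^2\ge m_{jl}^2$ imply
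\[
\delta_{jl}\ge m_{jl}+m_{lj}+\frac{m_{jl}^2}{s_j}+\frac{m_{lj}^2}{s_l}.
\]
Next, we claim $m_{jl}\le s_l+m_{lj}$.
If, say, $\zeta_j<0$, then $y_j\le\xi_j$ and $\zeta_l^+\le s_l+\xi_l^-$, so that indeed $m_{jl}\le s_l+\min(\xi_j,\xi_l^-)\le s_l+m_{lj}$.
Labeling the pair such that $m_{jl}\ge m_{lj}$, we get $(m_{jl}^2-m_{lj}^2)/s_l\le m_{jl}+m_{lj}$, and thus
\[
\delta_{jl}\ge\frac{m_{jl}^2}{s_l}+\frac{m_{lj}^2}{s_j}.
\]
Collecting the terms with the same first index, we obtain
\[
\sum_ns_n\delta_{jl}\ge\sum_j\Bigl(\frac{s_n}{s_l}m_{jl}^2+\frac{s_l}{s_n}m_{jn}^2\Bigr)\ge2\sum_jm_{jl}m_{jn}.
\]

\emph{Second term.}
Fix $i\in\{1,2\}$ and let $z_j$ be the $i$-th coordinate of $\bx_j$, so that $z_1+z_2+z_3=r-r_i$.
The distributional second derivatives of $\Theta_i$ and $\Theta_i^0$ are the following measures on $[\gamma_i,\infty)$:
\[
\rho=\bigl(\log(r+\gamma_i)-\ell_i\bigr)\delta_{\gamma_i}+\frac{\mathrm dx}{r+x},\qquad
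\rho^0=\frac{|r-r_i|}{2r}\,\delta_{\gamma_i}+\frac{\mathrm dx}{r}.
\]
The atom of $\rho$ has mass $\int_0^1\log(\max(r,r_i)/r_i^\tau)\dx\tau$.
By $1-1/x\le\log x\le x-1$, it follows that
\begin{equation}\label{eq:rho}
\rho\ge\frac{r}{r+x}\,\rho^0\ \text{ on }[0,\infty),\qquad\rho\le\rho^0\ \text{ on }(0,\infty).
\end{equation}
The $i$-th coordinate contributes $2r\int\Lambda\dx(\rho-\rho^0)$ to the second term, where
\[
\Lambda(x)\coloneqq\sum_j\bigl((-z_j-x)^+-(-z_l-z_n-x)^+\bigr),\qquad x\ge\gamma_i=(z_1+z_2+z_3)^- .
\]
If no $z_j$ is negative, then $\Lambda=0$.
If at least two are negative, say $z_1=-y_1$ and $z_2=-y_2$, then
\[
\Lambda(x)=(y_1-x)^++(y_2-x)^+-(y_1+y_2-x)^+ .
\]
This expression is non-positive and vanishes at $x=0$, so the contribution is non-negative by \eqref{eq:rho}.
If only $z_1=-y_1$ is negative, then
\[
\Lambda(x)=(y_1-x)^+-(y_1-z_2-x)^+-(y_1-z_3-x)^++(y_1-z_2-z_3-x)^+,
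\]
the last summand being zero.
By convexity, $\Lambda\ge0$, and $\Lambda$ vanishes for $x\ge y_1$.
Using $2r\Theta_i^0(y)=y^+(y+r-r_i)^+$, we compute
\[
2r\int\Lambda\dx\rho^0=y_1(z_2+z_3)-z_2(y_1-z_3)^+-z_3(y_1-z_2)^+=z_2m_{13}+z_3m_{12}.
\]
Since $z_2+z_3<r+y_1$, we have $y_1z_l/(r+y_1)\le\min(y_1,z_l)=m_{1l}$ for $l=2,3$.
By \eqref{eq:rho}, the contribution is therefore at least
\[
-\frac{y_1}{r+y_1}(z_2m_{13}+z_3m_{12})\ge-2m_{12}m_{13}.
\]
No $\bx_j$ has two negative coordinates, so each product $m_{jl}m_{jn}$ is needed for at most one $i$.
This finishes the proof.
\end{proof}

Now we return to arbitrary measures and arbitrary $\varepsilon$.

\begin{theorem}\label{thm:tree}
Let $\X$ be a compact real tree and $\mu,\nu\in\mathcal P(\X)$.
\begin{itemize}
\item[i)] For every $\varepsilon>0$, it holds $2I_\varepsilon(\mu,\nu)\le I_\varepsilon(\mu,\mu)+I_\varepsilon(\nu,\nu)$.
\item[ii)] For $0<\varepsilon<\varepsilon'<\infty$, it holds
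\[
W_1(\mu,\nu)\ge S_\varepsilon(\mu,\nu)\ge S_{\varepsilon'}(\mu,\nu)\ge\tfrac12\mathscr D_K^2(\mu,\nu).
\]
All three inequalities are strict, unless $\mu=\nu$ or both measures are Dirac measures.
\end{itemize}
\end{theorem}

\begin{proof}
Let first $\mu\ne\nu$ be finitely supported.
By Proposition~\ref{prop:edge}, the integral of $L_1+L_2$ over an edge is at least the initial value of $\Phi$ minus its final value.
Since $\Phi$ changes sign under reversing, this is the sum of the two limits of $\Phi$, each taken with the edge oriented away from the respective end point.
Summing over all edges and applying Proposition~\ref{prop:vertex}, we get $\int_T(L_1+L_2)\dx t\ge0$.
By Lemma~\ref{lem:L}, this is i).
By Lemma~\ref{lem:analytic}, the function $\varepsilon\mapsto S_\varepsilon(\mu,\nu)$ is non-increasing.
Weak continuity of $S_\varepsilon$ extends this to all $\mu,\nu\in\mathcal P(\X)$, and differentiation gives i) in general.

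If one of the inequalities in ii) is an equality, then $S_\varepsilon$ is constant on an interval, and by analyticity $S_0=S_\infty$.
With $F(t)\coloneqq\mu(\X_t)-\nu(\X_t)$, formula \eqref{eq:cut} gives $S_0\ge\int|F|\dx t$ and $S_\infty=\int F^2\dx t$.
Hence, $F\in\{0,\pm1\}$ almost everywhere.
If $F=0$ almost everywhere, then $W_1(\mu,\nu)=S_\infty=0$.
Otherwise, one of the measures is concentrated on some $\X_{t_0}$ and the other one on its complement.
Every $\X_t$ contains $\X_{t_0}$, is contained in it, or is disjoint from it.
So one of the numbers $\mu(\X_t)$, $\nu(\X_t)$ lies in $\{0,1\}$, and then both do for almost every $t$.
By \eqref{eq:cut}, the integral of $d$ with respect to $\mu\otimes\mu$ and to $\nu\otimes\nu$ vanishes, so both measures are Dirac measures.
\end{proof}

We note two consequences.
The second one combines the theorem with sliced Sinkhorn divergences \cite{NDC20} and with the fact that slicing reproduces the Euclidean distance kernel, see \cite{HWA24}.

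\begin{corollary}\label{cor:appl}
\begin{itemize}
\item[i)] Let $\X$ be a compact real tree, $\mu\in\mathcal P(\X)$ and $\mathcal Q\subset\mathcal P(\X)$, for example the empirical measures with a given number of points.
Then the dithering error $\inf_{\nu\in\mathcal Q}S_\varepsilon(\mu,\nu)$ is non-increasing in $\varepsilon\in[0,\infty]$.
\item[ii)] Let $\mu,\nu$ be compactly supported probability measures on $\R^n$, and let $\mu_\theta,\nu_\theta$ be their images under $x\mapsto\langle\theta,x\rangle$.
With the uniform probability measure $\mathrm d\theta$ on the unit sphere, the function
\[
\varepsilon\mapsto\int S_\varepsilon(\mu_\theta,\nu_\theta)\dx\theta
\]
is non-increasing.
It tends to the sliced Wasserstein-1 distance as $\varepsilon\to0$, and to $\frac12\int|\theta_1|\dx\theta\cdot\mathscr D_K^2(\mu,\nu)$ with $K(x,y)=-\|x-y\|$ as $\varepsilon\to\infty$.
\end{itemize}
\end{corollary}

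\begin{proof}
Infima and integrals preserve monotonicity.
The limits follow from dominated convergence and $\int|\langle\theta,x\rangle|\dx\theta=\|x\|\int|\theta_1|\dx\theta$.
\end{proof}

\section{Sinkhorn divergence beyond trees}\label{sec:beyond}

Throughout this section, $\X$ is a compact geodesic space with more than one point.
By slightly displacing a light atom, we first reduce the problem to the symmetric solution of a single measure.

\begin{lemma}\label{lem:probe}
Let $\mu\in\mathcal P(\X)$ have $M<\infty$ atoms and no other mass, and let $p_\varepsilon$ be its symmetric solution.
Let $x\in\X$, $\varepsilon,\varepsilon'>0$ and $0<C<p_\varepsilon(x)^2/p_{\varepsilon'}(x)^2$.
Then there are $\tilde\mu,\tilde\nu\in\mathcal P(\X)$, each supported on $M+1$ points, such that
\[
S_{\varepsilon'}(\tilde\mu,\tilde\nu)>C\,S_\varepsilon(\tilde\mu,\tilde\nu)>0.
\]
\end{lemma}

\begin{proof}
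By continuity, we may assume that $x$ is not an atom.
Let $\tilde\mu=(1-m)\mu+m\delta_x$, with symmetric solution $\tilde p_\varepsilon$.
The functions $\varepsilon\log\tilde p_\varepsilon$ are $1$-Lipschitz, and they are bounded uniformly in $m$ because the plan \eqref{eq:plan} has mass one.
By the Arzel\`a--Ascoli theorem and uniqueness, $\tilde p_\varepsilon\to p_\varepsilon$ as $m\to0$.
Fix $m\in(0,1)$ with $C<\tilde p_\varepsilon(x)^2/\tilde p_{\varepsilon'}(x)^2$.

Let $\tilde\nu=(1-m)\mu+m\delta_{x'}$, where $\delta\coloneqq d(x,x')>0$ is small.
The three transport problems in $S_\varepsilon(\tilde\mu,\tilde\nu)$ have the same weight vectors.
Their cost matrices $C_{\tilde\mu\tilde\nu}$, $C_{\tilde\mu\tilde\mu}$, $C_{\tilde\nu\tilde\nu}$ differ by $O(\delta)$.
As the optimal plan is unique, the optimal value is a differentiable function of the cost matrix, with the plan as gradient.
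At $C_{\tilde\mu\tilde\mu}$, this plan is symmetric.
The matrix $C_{\tilde\mu\tilde\nu}-\frac12C_{\tilde\mu\tilde\mu}-\frac12C_{\tilde\nu\tilde\nu}$ is antisymmetric, apart from the diagonal entry $\delta$ of the displaced atom.
Therefore,
\[
S_\varepsilon(\tilde\mu,\tilde\nu)=\frac{m^2}{\tilde p_\varepsilon(x)^2}\,\delta+o(\delta),
\]
and likewise for $\varepsilon'$.
\end{proof}

It remains to make $p_\varepsilon(x)$ decrease while $\varepsilon$ grows.
This can be arranged whenever $x$ is reached from another point along several well separated, almost shortest paths.
Given a base point $x_0$, define the \emph{excess}
\[
\exc(y,z)\coloneqq d(x_0,y)+d(y,z)-d(x_0,z)\ge0 .
\]
It does not increase if $y$ is moved along a geodesic towards $x_0$.
For $N\ge2$, we say that $\X$ \emph{contains $N$-lenses} if there is a sequence of configurations $(x_0,x,y_1,\dots,y_N)$ with
\[
d(x_0,y_1)=\dots=d(x_0,y_N)\eqqcolon L,\qquad\gamma\coloneqq\min_{i\ne j}d(y_i,y_j)>0,
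\]
along which
\[
\frac{d(x_0,x)}{L}\to1\qquad\text{and}\qquad\frac{\max_i\exc(y_i,x)}{\gamma}\to0 .
\]
Let $\chi(\lambda)\coloneqq\frac12(\lambda+\sqrt{\lambda^2+4})$ be the positive solution of $\chi=\lambda+1/\chi$, and set
\[
R_N(\lambda)\coloneqq\lambda+N\bigl(\chi(\chi(\lambda))-\lambda\bigr).
\]

\begin{proposition}\label{prop:lens}
Assume that $\X$ contains $N$-lenses.
Let $0<\lambda<\lambda'$ and $0<C<R_N(\lambda)^2/R_N(\lambda')^2$.
Then there are $\varepsilon<\varepsilon'$, with $\varepsilon'/\varepsilon$ arbitrarily close to one, and $\mu,\nu\in\mathcal P(\X)$, each supported on $2N+2$ points, such that $S_{\varepsilon'}(\mu,\nu)>C\,S_\varepsilon(\mu,\nu)>0$.
\end{proposition}

\begin{proof}
All limits are taken along the sequence of configurations, and $\ll$ means that the quotient tends to zero.
Choose positive numbers $\varepsilon_1$ and $\eta$ with
\[
\max_i\exc(y_i,x)\ll\varepsilon_1\ll\eta\ll\gamma\le2L .
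\]
Let $y_i'$ be the point at distance $\eta$ from $y_i$ on a geodesic to $x_0$, and let $\mathcal Y$ consist of all $y_i$ and $y_i'$.
We consider
\[
\mu_0\coloneqq\delta_{x_0}+\sum_{y\in\mathcal Y}e^{-2d(x_0,y)/\varepsilon_1}\delta_y,\qquad
\frac1{\varepsilon_\lambda}\coloneqq\frac1{\varepsilon_1}-\frac{\log\lambda}{L}.
\]
Then $\varepsilon_\lambda/\varepsilon_1\to1$, and eventually $0<\varepsilon_\lambda<\varepsilon_{\lambda'}$.
Normalizing $\mu_0$ multiplies all its symmetric solutions by the same constant, so we can work with $\mu_0$ itself.
In terms of $P\coloneqq\lambda e^{d(x_0,\cdot)/\varepsilon_\lambda}p_{\varepsilon_\lambda}$, equation \eqref{eq:plan} reads
\begin{equation}\label{eq:P}
P(z)=\frac{\lambda^2}{P(x_0)}+\sum_{y\in\mathcal Y}\frac{\kappa(y,z)}{P(y)},\qquad
\kappa(y,z)\coloneqq\lambda^{2-2d(x_0,y)/L}\,e^{-\exc(y,z)/\varepsilon_\lambda}.
\end{equation}
Let $y\in\mathcal Y$ and $z\in\mathcal Y\cup\{x_0,x\}$.
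Then $\kappa(y,z)\to1$ if $z=y$, if $z=x$, or if $(y,z)=(y_i',y_i)$.
In all other cases, the excess is eventually at least $\eta$, and $\kappa(y,z)\to0$.

By \eqref{eq:P}, we have $P\ge\lambda^2/P(x_0)$.
Thus $\lambda\le P(x_0)\le\lambda^2/P(x_0)+o(1)P(x_0)$, which gives $P(x_0)\to\lambda$.
In particular, $P$ stays bounded and bounded away from zero.
Passing to the limit in \eqref{eq:P}, we find successively
\[
P(y_i')\to\chi(\lambda),\qquad P(y_i)\to\chi(\chi(\lambda)),\qquad P(x)\to R_N(\lambda).
\]
Consequently,
\[
e^{d(x_0,x)/\varepsilon_1}p_{\varepsilon_\lambda}(x)=\lambda^{d(x_0,x)/L-1}P(x)\to R_N(\lambda).
\]
The same holds for $\lambda'$, with the same measure $\mu_0$.
Now apply Lemma~\ref{lem:probe} with $\varepsilon=\varepsilon_\lambda$ and $\varepsilon'=\varepsilon_{\lambda'}$.
\end{proof}

\begin{proposition}\label{prop:geom}
If $\X$ does not contain $2$-lenses, then it is a real tree.
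\end{proposition}

\begin{proof}
There is $\delta\in(0,1)$ such that
\begin{equation}\label{eq:thin}
\delta\,d(y_1,y_2)\le\max_i\exc(y_i,x)+\bigl|d(x_0,y_1)-d(x_0,y_2)\bigr|
\end{equation}
for all $x_0,x,y_1,y_2$ with $L\coloneqq\min_id(x_0,y_i)>0$ and $|d(x_0,x)-L|\le\delta L$.
For equidistant $y_1,y_2$, this is the assumption.
The general case follows by moving the farther point towards $x_0$.

Let $d(x_0,x_i)\ge L>0$ for $i=1,2$, and let $y_i$ be the point at distance $L$ from $x_0$ on some geodesic from $x_0$ to $x_i$.
We claim that
\begin{equation}\label{eq:lip}
d(y_1,y_2)\le C\,d(x_1,x_2),
\end{equation}
where $C$ depends only on $\delta$ and an upper bound for $\operatorname{diam}(\X)/L$.
If $d(x_0,x_1)\le(1+\delta)L$, then \eqref{eq:thin} with $x=x_1$ gives this with $C=2/\delta$.
In general, we shorten the longer geodesic to the length of the other one, which at most doubles $d(x_1,x_2)$, and iterate the special case.
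Taking $x_1=x_2$ in \eqref{eq:lip}, we see that geodesics are unique.

Let $c\colon[0,1]\to\X$ be a constant speed geodesic with $d(x_0,c(t))\ge R>0$ for all $t$.
For $0<\varrho\le R$, let $F(\varrho,t)$ be the point of $[x_0,c(t)]$ at distance $\varrho$ from $x_0$.
By \eqref{eq:lip}, the map $F$ is locally Lipschitz.
By Theorem~\ref{thm:kirchheim}, it has a metric differential $\|\cdot\|$ at almost every $z\in(0,R)\times(0,1)$.
The triangle inequality shows $\|(\alpha,\beta)\|\ge|\alpha|$.

Suppose that $\|(0,1)\|>0$, so that $\|\cdot\|$ is a norm on $\R^2$.
Choose a unit vector $e$ at which the norm is differentiable, and a unit vector $e'$ in the kernel of the derivative.
For the points
\[
\tilde x_0=0,\qquad\tilde x=(1+\delta/2)e,\qquad\tilde y_{1,2}=e\pm\eta e',
\]
we have $\|\tilde y_i\|=1+o(\eta)$, $\|\tilde x-\tilde y_i\|=\delta/2+o(\eta)$ and $\|\tilde y_1-\tilde y_2\|=2\eta$.
For a small fixed $\eta$, they violate \eqref{eq:thin} in the normed plane.
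Their images under $F(z+\tau\,\cdot)$ then violate \eqref{eq:thin} in $\X$ for small $\tau>0$, a contradiction.

Hence, $\|(0,1)\|=0$ almost everywhere.
By Fubini's theorem, for almost every $\varrho$ the Lipschitz curve $F(\varrho,\cdot)$ has zero speed almost everywhere and is constant.
By continuity, $F(R,\cdot)$ is constant as well.

Finally, let $x_0,x_1,x_2$ be arbitrary, and let $m$ be a point of $[x_1,x_2]$ closest to $x_0$.
If $R\coloneqq d(x_0,m)>0$, we apply the above to $[x_1,x_2]$ and obtain $F(R,\cdot)=m$.
So $m$ also lies on $[x_0,x_1]$ and $[x_0,x_2]$, which is trivially true for $R=0$.
\end{proof}

\begin{theorem}\label{thm:converse}
\begin{itemize}
\item[i)] Let $\X$ be a compact geodesic space.
Then $\varepsilon\mapsto S_\varepsilon(\mu,\nu)$ is non-increasing for all $\mu,\nu\in\mathcal P(\X)$ if and only if $\X$ is a real tree.
Otherwise, monotonicity already fails for two measures supported on six points each.
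\item[ii)] Let $\X\subset\R^n$, $n\ge2$, be compact and convex with non-empty interior.
For every $C>0$, there are finitely supported $\mu,\nu\in\mathcal P(\X)$ and $\varepsilon<\varepsilon'$, with $\varepsilon'/\varepsilon$ arbitrarily close to one, such that
\[
S_{\varepsilon'}(\mu,\nu)>C\,S_\varepsilon(\mu,\nu)>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
i) One direction is Theorem~\ref{thm:tree}.
If $\X$ is not a real tree, it contains $2$-lenses by Proposition~\ref{prop:geom}.
Since $\chi(0)=1$, $\chi'(0)=\frac12$ and $\chi'(1)<1$, we have $R_2'(0)=\chi'(1)-1<0$.
Thus $R_2(\lambda)>R_2(\lambda')$ for some $0<\lambda<\lambda'$, and Proposition~\ref{prop:lens} applies with $C=1$.

ii) Identify a plane through an interior point $x_0$ with $\mathbb C$, such that $x_0=0$.
For a small fixed $L>0$ and $\eta\to0$, take $x=(1+\sqrt\eta)L$ and $y_j=Le^{\mathrm ij\eta}$, $j=1,\dots,N$.
Then $\gamma$ is of order $\eta$, whereas $\exc(y_j,x)=O(\eta^{3/2})$.
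So $\X$ contains $N$-lenses for every $N\ge2$.
From $\chi(\chi(1))>2$ we get $R_N(1)>N$, and $\chi(\lambda)-\lambda\le1/\lambda$ gives $R_N(\sqrt N)\le3\sqrt N$.
Therefore, Proposition~\ref{prop:lens} applies with $\lambda=1$, $\lambda'=\sqrt N$ and $C=N/9$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The decrease of $S_\varepsilon$ seen in \cite{NS20} holds for all measures on an interval and, more generally, on a compact real tree.
Among compact geodesic spaces, this property characterizes trees.
In Euclidean dimension two or more, it fails even up to a multiplicative constant, and slicing restores it.

Our counterexamples use weights of very different sizes and parameters whose ratio is close to one.
We do not know whether monotonicity up to a constant holds in $\R^n$ for measures with densities bounded from above and below, or for parameters with $\varepsilon'\ge2\varepsilon$.
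It would also be interesting to know whether $I_\varepsilon$ is a positive definite kernel on the probability measures of a tree, which would extend \eqref{eq:main} from two measures to any finite number.

\appendix
\section{Basic theorems}

The proof of Proposition~\ref{prop:geom} relies on the following metric version of Rademacher's theorem, see \cite[Thm.~2]{K94}.

\begin{theorem}[Kirchheim]\label{thm:kirchheim}
Let $F$ be a locally Lipschitz map from an open set $U\subset\R^n$ to a metric space $(\X,d)$.
For almost every $z\in U$, there is a seminorm $\|\cdot\|$ on $\R^n$, the metric differential of $F$ at $z$, such that
\[
d\bigl(F(z+v),F(z+w)\bigr)=\|v-w\|+o\bigl(|v|+|w|\bigr)\qquad\text{as }v,w\to0 .
\]
\end{theorem}

\begin{thebibliography}{99}

\bibitem{CRL20}
L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X.~Vialard, and G.~Peyr\'e.
Faster Wasserstein distance estimation with the Sinkhorn divergence.
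In \emph{NeurIPS}, 2020. arXiv:2006.08172.

\bibitem{CT21}
G.~Conforti and L.~Tamanini.
A formula for the time derivative of the entropic cost and applications.
\emph{J. Funct. Anal.}, 280, 2021.

\bibitem{C13}
M.~Cuturi.
Sinkhorn distances: Lightspeed computation of optimal transport.
In \emph{NeurIPS}, 2013.

\bibitem{DL18}
S.~Di~Marino and J.~Louet.
The entropic regularization of the Monge problem on the real line.
\emph{SIAM J. Math. Anal.}, 50, 2018.

\bibitem{EM12}
S.~N.~Evans and F.~A.~Matsen.
The phylogenetic Kantorovich--Rubinstein metric for environmental sequence samples.
\emph{J. R. Stat. Soc. Ser. B}, 74, 2012.

\bibitem{FSV19}
J.~Feydy, T.~S\'ejourn\'e, F.-X.~Vialard, S.~Amari, A.~Trouv\'e, and G.~Peyr\'e.
Interpolating between optimal transport and MMD using Sinkhorn divergences.
In \emph{AISTATS}, 2019. arXiv:1810.08278.

\bibitem{GPC18}
A.~Genevay, G.~Peyr\'e, and M.~Cuturi.
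Learning generative models with Sinkhorn divergences.
In \emph{AISTATS}, 2018. arXiv:1706.00292.

\bibitem{HWA24}
J.~Hertrich, C.~Wald, F.~Altekr\"uger, and P.~Hagemann.
Generative sliced MMD flows with Riesz kernels.
In \emph{ICLR}, 2024.

\bibitem{J23}
S.~Janson.
Real trees.
Survey, Uppsala University.

\bibitem{K94}
B.~Kirchheim.
Rectifiable metric spaces: local structure and regularity of the Hausdorff measure.
\emph{Proc. Amer. Math. Soc.}, 121:113--123, 1994.

\bibitem{LLM24}
H.~Lavenant, J.~Luckhardt, G.~Mordant, B.~Schmitzer, and L.~Tamanini.
The Riemannian geometry of Sinkhorn divergences.
arXiv:2405.04987, 2024.

\bibitem{L25}
A.~Ley.
Entropic selection for optimal transport on the line with distance cost.
arXiv:2512.05282, 2025.

\bibitem{LCW22}
Q.~Liao, J.~Chen, Z.~Wang, B.~Bai, S.~Jin, and H.~Wu.
Fast Sinkhorn I: An $O(N)$ algorithm for the Wasserstein-1 metric.
\emph{Commun. Math. Sci.}, 20, 2022.

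\bibitem{NDC20}
K.~Nadjahi, A.~Durmus, L.~Chizat, S.~Kolouri, S.~Shahrampour, and U.~\c{S}im\c{s}ekli.
Statistical and topological properties of sliced probability divergences.
In \emph{NeurIPS}, 2020.

\bibitem{NS20}
S.~Neumayer and G.~Steidl.
From optimal transport to discrepancy.
arXiv:2002.01189, 2020.

\bibitem{NZ26}
M.~Nutz and C.~Zhong.
Entropic regularization of Monge's problem.
arXiv:2604.21578, 2026.

\bibitem{P95}
P.~Papasoglu.
Strongly geodesically automatic groups are hyperbolic.
\emph{Invent. Math.}, 121:323--334, 1995.

\bibitem{RGC17}
A.~Ramdas, N.~Garc\'ia~Trillos, and M.~Cuturi.
On Wasserstein two-sample testing and related families of nonparametric tests.
\emph{Entropy}, 19(2):47, 2017.

\bibitem{W08}
S.~Wenger.
Characterizations of metric trees and Gromov hyperbolic spaces.
\emph{Math. Res. Lett.}, 15, 2008.

\end{thebibliography}
\end{document}
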